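# Earning the Right to Tune: Regret Bounded by Each Expert's Own Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale bounded the regret against $n$ experts by $O(\sqrt{\mathrm{VAR}^{\max}\log n}+\log n)$, where $\mathrm{VAR}^{\max}$ is the largest variation that any expert had while in the lead. Using only the comparator's variation, without knowing it in advance, is the "impossible tuning" problem. Chen, Luo and Wei solved it over $T$ rounds at the price of turning $\log n$ into $\log(nT)$.

We remove the dependence on $T$ entirely. On every fixed cost sequence, with probability $1-\delta$, our algorithm has regret $O(\sqrt{\mathrm{VAR}(i)\log(n/\delta)}+\log(n/\delta))$ against all experts $i$ at once. The dependence on $\delta$ is optimal, and no such bound holds in expectation. For a learner that must follow a single expert in each round, we show that the price of confidence is $1/\sqrt\delta$, up to logarithms. This settles a question of Chen, Luo and Wei.

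## 1 Introduction

In prediction from expert advice, a learner repeatedly spreads one unit of weight over $n$ experts and pays the weighted average of their costs. Its regret against an expert is its total cost minus that expert's. Worst-case regret grows with the number of rounds $T$. Hazan and Kale [9] showed that $T$ can be replaced by the variation of the costs. Let $\mathrm{VAR}_t(i)$ be the sum of squared deviations of the first $t$ costs of expert $i$ from their mean, and let $\ell_t$ be the leader after round $t$. Their Theorem 4 gives, with a tuned learning rate,

$$\text{Regret}\le 8\sqrt{\mathrm{VAR}_T^{\max}\log n}+10\log n,\qquad \mathrm{VAR}_T^{\max}=\max_{t\le T}\mathrm{VAR}_t(\ell_t).$$

This bound charges for former leaders. Suppose one expert has constant cost, while another is erratic, leads for half the game and then falls behind. The winner has no variation, yet the bound is of order $\sqrt T$. One would prefer a single algorithm satisfying

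$$\text{Regret}_T(i)=O\Big(\sqrt{\mathrm{VAR}_T(i)\,\Lambda}+\Lambda\Big)\quad\text{for every } i, \tag{1}$$

with $\Lambda=\log n$. The obstacle is that each expert calls for a different learning rate. Chen, Luo and Wei [3] obtained (1) with $\Lambda=\log(nT)$.

### 1.1 Prediction from expert advice

Our main result, Theorem 2, gives (1) with

$$\Lambda=\log(n/\delta)$$

with probability $1-\delta$, on any cost sequence fixed in advance. The algorithm knows neither $T$ nor any variation, and not even an iterated logarithm of these appears. Taking $\delta=1/n$ gives $\Lambda=O(\log n)$.

The algorithm also has a guarantee for every outcome of its coins. Up to constant factors, that guarantee contains the theorem of [9] when $\delta=1/2$, and the bound of [3] when $\delta=1/T$.

### 1.2 Following a single expert

If the learner must pick one expert per round, sampling adds noise of its own. Chen, Luo and Wei asked whether their bound then holds with high probability, and conjectured that it does not.

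We prove their conjecture. At $\delta=1/T$, polylogarithmic regret against a constant expert forces nearly linear regret against another. For moderate $\delta$, however, tuning remains possible: Theorem 3 gives (1) with $\Lambda=1/\delta$ times logarithmic factors.

### 1.3 Discussion of the results

The table lists the values of $\Lambda$ in (1). The lower bounds follow from Theorem 5, with two experts, small $\delta$ and large $T$.

| Guarantee | Sufficient | Necessary |
|---|---|---|
| Mixed play, in expectation or against an adaptive adversary | $\log(nT)$ [3] | $\Omega(\log T)$ |
| Mixed play, fixed sequence, probability $1-\delta$ | $\log(n/\delta)$ | $\Omega(\log(1/\delta))$ |
| One expert per round, fixed sequence, probability $1-\delta$ | $\delta^{-1}\log\frac{n\log T}{\delta}\log\frac{\log T}{\delta}$ | $\Omega(1/\delta)$ |

By the first row, neither the failure probability nor the restriction to fixed sequences can be dropped from the main result.

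### 1.4 A fixed sequence vs. an adaptive adversary

Here is an informal account for the two experts above. Suppose the learner has saved $\epsilon\sqrt T$ relative to the constant expert. It can then afford multiplicative weights with prior about $\epsilon$ on the erratic expert, and its regret against that expert is about $\sqrt{T\log(1/\epsilon)}$. Without savings it can afford only $\epsilon\approx1/\sqrt T$, which explains the factor $\log T$.

The savings are needed only if the erratic expert builds a lead of order $\sqrt T$, and they can be earned while that lead is being built. Choose $U$ at random in $[0,\sqrt T]$. Follow the erratic expert from the moment its lead reaches $U$ until the lead reaches $U+\delta\sqrt T$. This wager goes wrong only if the largest lead falls between the two levels. An adaptive adversary can arrange that, but on a fixed sequence it has probability at most $\delta$.

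In general there are unboundedly many scales, and some wagers will be lost. We therefore precede each wager by a sequence of smaller ones, so that winnings at large scales cover the losses at much smaller scales.

### 1.5 A brief history of variation bounds

Second-order bounds originate with Cesa-Bianchi, Mansour and Stoltz [2]. Hazan and Kale [9] penalized each expert for its variation. Chiang et al. [4] and Rakhlin and Sridharan [11] measured variation against predictions of the costs. Steinhardt and Liang [13] combined these ideas to obtain the comparator's own variation, given oracle tuning.

The name "impossible tuning" comes from Gaillard, Stoltz and van Erven [8]. The bounds in [7, 8, 10] use deviations from the learner's own cost, which can be large even for a constant expert.

The closest work is [3]. A preprint [15], known to us only through its abstract, announces a $\log\log T$ overhead. By Theorem 5, no deterministic bound of the form (1) can have so small an overhead.

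Our basic potential is the multi-scale entropy of [1], with the correction and negative term used in [3]. Mixing a favoured strategy with challengers follows [6, 12]. A single wager is Doob's upcrossing strategy with a random level, akin to the random reservation prices of [5]. The case $\delta=0$ of Theorem 5(i) is a familiar trade-off argument; see [6, 14]. The new ingredient is the system of wagers that pays for the tuning.

## 2 Notation and background

There are $n\ge2$ experts. In round $t$ the learner sees a hint $m_t\in[0,1]^n$, chooses a distribution $x_t$, and then sees the costs $f_t\in[0,1]^n$. Unless stated otherwise, the sequence $(m_t,f_t)$ is arbitrary but fixed in advance. We identify expert $i$ with the vertex $\mathbf e_i$ of the simplex, and write

$$F_t(i)=\sum_{s\le t}f_s(i),\qquad V_t(i)=\sum_{s\le t}(f_s(i)-m_s(i))^2,\qquad \text{Regret}_T(u)=\sum_{t\le T}f_t\cdot(x_t-u).$$

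The leader $\ell_t$ minimizes $F_t$. The hints $m_1=0$ and $m_t=f_{t-1}$ are always available, and by $(a-b)^2\le2a^2+2b^2$ they give

$$V_t(i)\le1+4\,\mathrm{VAR}_t(i). \tag{2}$$

It therefore suffices to bound the regret in terms of $V_T$.

Consider finitely many *items* $a$, each with a scale $r_a\ge8$ and a prior weight $q_a>0$. For a vector $L$ of *scores*, define

$$\Phi(L)=\max_{\theta\in\mathbb R}\Big\{\theta-\sum_a q_ar_ae^{(\theta-L_a)/r_a}\Big\}.$$

At the maximizer $\theta(L)$, the numbers $p_a(L)=q_ae^{(\theta(L)-L_a)/r_a}$ sum to one. The function $\Phi$ is nondecreasing in each score, satisfies $\Phi(L+c\mathbf 1)=\Phi(L)+c$, and is at most $\theta(L)$. If all scales equal $r$, then

$$\Phi(L)=-r\ln\sum_aq_ae^{-L_a/r}-r. \tag{3}$$

We shall use the inequality

$$e^{-v-2v^2}\le1-v-v^2\qquad(|v|\le1/8), \tag{4}$$

which follows from $e^z\le1+z+\frac12z^2e^{|z|}$ with $z=-v-2v^2$. The next lemma is a variant of the analysis in [3].

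**Lemma 1** *Let item $a$ have cost $f_a$ and hint $m_a$, with $d_a=f_a-m_a\in[-1,1]$. Let $p=p(L+m)$, and suppose $L'_a\ge L_a+f_a+2d_a^2/r_a$ for all $a$. Then*

$$\Phi(L')-\Phi(L)\ge\sum_ap_a\,(f_a+d_a^2/r_a).$$

**Proof:** Put $\theta=\theta(L+m)$. Since $e^z\ge1+z$,

$$\Phi(L)=\max_s\Big\{\theta+s-\sum_ar_ap_ae^{(s+m_a)/r_a}\Big\}\le\theta-\sum_ar_ap_a-\sum_ap_am_a.$$

Evaluating the objective for $L'$ at $\theta$, and using (4) with $v=d_a/r_a$, gives

$$\Phi(L')\ge\theta-\sum_ar_ap_a+\sum_ap_a(d_a+d_a^2/r_a).$$

Subtract the first bound from the second. ∎

From now on a *scale* is one of $8,16,32,\dots$, and

$$L_t(r,i)=F_t(i)+2V_t(i)/r.$$

In each round these scores increase by an amount in $[0,5/4]$.

## 3 Algorithms and main results

### 3.1 Prediction from expert advice

Fix $\delta\in(0,1/2]$ and a prior distribution $\pi$ with full support. Set

$$\gamma=\delta^2/100,\qquad \epsilon=\gamma^2/1400,\qquad \alpha_h=\gamma4^{-h}\quad(h=1,2,\dots).$$

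Let $\Phi_J$ be the potential whose items are the pairs $(r,i)$ with $r\le J$. Such an item has scale $r$, prior weight $\epsilon\pi(i)$, and the cost and hint of expert $i$.

The algorithm runs a *base* strategy on the scales up to $J_t$, and keeps an upper bound $G_t$ on its total cost. Each larger scale $r$ has a *challenger*, whose advantage over the base is recorded in $Z_t(r)$. Define

$$M_t(r)=\max_{0\le s\le t}Z_s(r),\qquad P_t=\max\Big(\{1\}\cup\{\alpha_h^2r:\ M_t(r)\ge2^{1-h}r\}\Big),$$

where $r$ ranges over scales and $h$ over positive integers. A *wager* is a pair $(r,h)$ with $\alpha_h^2r\ge1$.

---

**Algorithm 1** Wagering MW

Set $J_0=8$, $G_0=0$ and $Z_0\equiv0$. For each wager, draw $U_{r,h}$ independently and uniformly from $[2^{-h}r,\ \frac32\,2^{-h}r]$. In round $t$, with $J=J_{t-1}$:

1. Compute $p=p(L_{t-1}+m_t)$ for $\Phi_J$. The base distribution is $b_t(i)=\sum_{r\le J}p_{(r,i)}$.
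2. For $r\le J$, let $y_t^r=b_t$. For $r>J$, let $y_t^r$ be the distribution proportional to
$$e^{-(G_{t-1}+m_t\cdot b_t)/r}\,b_t+\sum_i\pi(i)\,e^{-(L_{t-1}(r,i)+m_t(i))/r}\,\mathbf e_i.$$
3. Call the wager $(r,h)$ *open* if
$$U_{r,h}\le M_{t-1}(r)<U_{r,h}+2\alpha_hr\quad\text{and}\quad P_{t-1}<2^{h+3}\alpha_hr.$$
Let $w_t(r)$ be the sum of $\alpha_h$ over the open wagers $(r,h)$.
4. Play $x_t=b_t+\sum_rw_t(r)(y_t^r-b_t)$ and observe $f_t$.
5. Set $G_t=G_{t-1}+\Phi_J(L_t)-\Phi_J(L_{t-1})$. For $r\le J$, set $Z_t(r)=Z_{t-1}(r)$. For $r>J$, set
$$Z_t(r)=r\ln\Big(\frac12+\frac12\sum_i\pi(i)\,e^{(G_t-L_t(r,i))/r}\Big). \tag{5}$$
6. Let $J_t$ be the largest $r>J$ with $Z_t(r)\ge r$, or $J$ if there is none.

---

We will see that $Z_t(r)\le2t$. Every wager has $2^{-h}r\ge r^{3/4}$, so only $O(\log(2t))$ scales affect round $t$. Apart from one monotone scalar equation in step 1, all steps are explicit.

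For a distribution $u$, put

$$\Lambda(u)=\mathrm{KL}(u\|\pi)+\ln\frac1\epsilon,\qquad \phi_t(u)=4\sqrt{(u\cdot V_t)\,\Lambda(u)}+8\Lambda(u).$$

With the uniform prior, $\Lambda(u)\le\ln n+4\ln(1/\delta)+17$.

**Theorem 2** *For every sequence and every $T$, Wagering MW satisfies the following.*

*(a) With probability at least $1-\delta$, simultaneously for all distributions $u$,*
$$\text{Regret}_T(u)\le\phi_T(u)+1.$$

*(b) For every outcome of the coins and all $u$,*
$$\text{Regret}_T(u)\le\phi_T(u)+1+\delta\max_{t\le T}\phi_t(\ell_t).$$

Take the uniform prior. By (2), part (a) gives (1) with $\Lambda=\log(n/\delta)$. Part (b) with $\delta=1/2$ gives $O(\sqrt{\mathrm{VAR}_T^{\max}\log n}+\log n)$ without tuning. With $\delta=1/T$ it gives $O(\sqrt{V_T(i)\log(nT)}+\log(nT))$, the bound of [3].

### 3.2 Following a single expert

Now every $x_t$ must be a vertex. For $k\ge1$, let

$$r_k=2^{k+2},\qquad\beta_k=\frac{\delta}{10k^2},\qquad c_k=4r_k\ln\frac{nk}{\beta_k}.$$

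Let $H_1=0$. For $k\ge2$, with independent standard exponential variables $E_k$, let

$$H_k=\frac{8c_k}\delta\Big(2+\ln\frac1{\beta_k}\Big),\qquad U_k=\frac{8c_k}\delta\Big(1+\big(\ln\tfrac1{\beta_k}-E_k\big)_+\Big).$$

Thus $U_k+4c_k\le H_k$. Define the nonrandom quantities

$$Q_t(k)=\min_iL_t(r_k,i),\qquad\bar Q_t(k)=\min_{j\le k}\{Q_t(j)+H_j\},$$

and, for $k\ge2$, let $D_t(k)=\bar Q_t(k-1)-Q_t(k)$ and $\bar D_t(k)=\max_{s\le t}D_s(k)$.

---

**Algorithm 2** Staged MW

After round $t=0,1,\dots$:

1. Let the stage $k=k_t$ be the largest $j\ge2$ with $\bar D_t(j)\ge U_j$, or $1$ if there is none.
2. If $k=1$, set $o=0$. Otherwise set $o=U_k$ if $\bar D_t(k)<U_k+4c_k$, and $o=U_k+4c_k$ if not. In the last case the stage is *settled*.
3. Take the items $(j,i)$ with $j\le k$, all with scale $r_k$ and a uniform prior. Their scores $L$ are $L_t(r_j,i)+H_j$ for $j<k$, and $L_t(r_k,i)+o$ for $j=k$.
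4. In round $t+1$, draw $(j,i)$ from $p(L+m_{t+1})$ and follow expert $i$.

---

**Theorem 3** *For every sequence and every $T$, with probability at least $1-\delta$, Staged MW satisfies for all $i$*

$$\text{Regret}_T(i)=O\Big(\sqrt{V_T(i)\Lambda_i}+\Lambda_i\Big),\qquad\Lambda_i=\frac1\delta\,\ln\frac{n\kappa_i}\delta\,\ln\frac{\kappa_i}\delta,$$

*where $\kappa_i=\lceil\log_2(V_T(i)+2)\rceil$.*

### 3.3 Online linear optimization

Let $K$ be a closed convex subset of the Euclidean unit ball containing $0$, and let the cost vectors have norm at most $1$. Hazan and Kale bound the regret by the square root of $\mathrm{VAR}_T=\min_\mu\sum_t\|f_t-\mu\|^2$. Bounds that also scale with the comparator's norm are known with an extra logarithm of the horizon [3]. That logarithm can be removed as well.

**Corollary 4** *Given $T$ and $\delta$, there is an algorithm with the following guarantee on each fixed sequence. With probability at least $1-\delta$, its regret against $0$ is $O(\ln(1/\delta))$, and its regret against every other $u\in K$ is*

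$$O\big(\|u\|\sqrt{\mathrm{VAR}_T\,\lambda}+\lambda\big),\qquad\lambda=\ln\frac{\ln(e/\|u\|)}\delta.$$

**Proof:** Put $f_0=0$ and $V=\sum_t\|f_t-f_{t-1}\|^2\le1+4\mathrm{VAR}_T$. On a convex set of diameter $D$, optimistic gradient descent with adaptive steps is deterministic and has regret $O(D(1+\sqrt V))$ [11].

For $0\le j\le\lceil\log_2T\rceil$, let expert $j$ run this method on $\{x\in K:\|x\|\le2^{-j}\}$, with prior $1/(4(j+1)^2)$. Give the remaining prior mass to an expert that always plays $0$. An expert playing $z$ receives cost $(1+f_t\cdot z)/2$ and hint $(1+f_{t-1}\cdot z)/2$, so $V_T(j)\le4^{-j}V$. Average the experts' points using Wagering MW.

If $\|u\|\ge1/T$, apply Theorem 2(a) to the largest $j$ with $\|u\|\le2^{-j}$. Otherwise apply it to the expert playing $0$, whose total cost is within $1$ of that of $u$. ∎

### 3.4 Lower bounds

Take two experts, with all hints equal to $1/2$, and costs

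$$f_t(1)=\tfrac12,\qquad f_t(2)=\tfrac12(1-\xi_t),\qquad\xi_t\in\{-1,0,1\}.$$

Both $V_T$ and $\mathrm{VAR}_T$ vanish for expert 1, and both are at most $T/4$ for expert 2. For $A,B,\delta\ge0$, call an algorithm *$(A,B,\delta)$-good* if on each such sequence of length $T$, with probability at least $1-\delta$,

$$\text{Regret}_T(1)\le A/2\quad\text{and}\quad\text{Regret}_T(2)\le B/2.$$

**Theorem 5** *Let $S$ be a sum of $T$ independent uniform signs. Every $(A,B,\delta)$-good algorithm satisfies the following.*

*(i) $\mathbb E(S-B)_+\le A+2\sqrt{\delta T}$.*

*(ii) If its guarantee also holds against adaptive adversaries, then $(1-\delta)\,\mathbb E(S-B)_+\le A+1$.*

*(iii) If it plays only vertices, then $B\ge T/(160a)$ for every integer $a\ge\max\{1,A,5\sqrt{\delta T}\}$ with $64000a^2\le T$.*

Recall the standard estimate $\Pr(S\ge x)\ge ce^{-Cx^2/T}$ for $0\le x\le T/4$, with absolute constants $c,C>0$. Together with (i), it gives $B=\Omega(\sqrt{T\ln(1/\beta)})$ whenever $\beta=\sqrt\delta+(A+1)/\sqrt T$ is below an absolute constant. A guarantee in expectation reduces to $\delta=0$ by averaging over the coins. For $\delta\le1/2$, part (ii) gives the same conclusion with the term $\sqrt\delta$ deleted.

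Part (iii) gives $B=\Omega(\min\{T/(A+1),\sqrt{T/\delta}\})$ under the same condition on $\beta$. With $\delta=1/T$ and $A$ polylogarithmic, this proves the conjecture of [3].

## 4 Analysis of the Wagering MW algorithm

The base strategy meets the desired bound except for a debt of order $\epsilon J_T$. We show that the wagers repay this debt. Only the thresholds $U_{r,h}$, the stakes $w_t$ and the plays $x_t$ are random. Every other quantity in Algorithm 1 is determined by the sequence.

**Proof: (Theorem 2)** We state three lemmas and prove them after completing the argument. Write $g_t=G_t-G_{t-1}$ and $z_t(r)=Z_t(r)-Z_{t-1}(r)$.

**Lemma 6** *For all $t$ and $r$,*
$$f_t\cdot b_t\le g_t,\qquad f_t\cdot y_t^r\le g_t-z_t(r),\qquad|z_t(r)|\le2,\qquad Z_t(r)\ge-r.$$

**Lemma 7** *For all $t$ and $u$, we have $G_t\le u\cdot F_t+\phi_t(u)+42\epsilon J_t$.*

**Lemma 8** *In every round, $\sum_rw_t(r)\le1$. Let $M=\sup_rM_T(r)$. There is an event $\mathcal E$ of probability at most $\delta/2$ such that, for every outcome,*
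$$\sum_{t\le T}\sum_rw_t(r)z_t(r)\ge\frac{P_T}2-1-\frac{\delta M}4\mathbf 1_{\mathcal E}.$$

By Lemma 8, $x_t$ is a convex combination of $b_t$ and the $y_t^r$. Lemma 6 then gives $f_t\cdot x_t\le g_t-\sum_rw_t(r)z_t(r)$.

If $J_T>8$, then $M_T(J_T)\ge J_T$, so $P_T\ge\alpha_1^2J_T=\gamma^2J_T/16$. The last inequality also holds if $J_T=8$, since $P_T\ge1$. In either case $42\epsilon J_T\le P_T/2$. Summing over $t$ and applying Lemmas 7 and 8, we obtain

$$\text{Regret}_T(u)\le\phi_T(u)+1+\frac{\delta M}4\mathbf 1_{\mathcal E}. \tag{6}$$

This proves (a).

For (b), let $\phi^*=\max_{t\le T}\phi_t(\ell_t)$, which is at least $8$. The right side of (5) is at most $\max\{0,G_t-F_t(\ell_t)\}$. Hence Lemma 7 gives $M\le\phi^*+42\epsilon J_T$. Since $J_T\le\max\{8,M\}$, it follows that $M\le2\phi^*$. Substitute this in (6). ∎

**Proof: (Lemma 6)** Let $J=J_{t-1}$ and $d=f_t-m_t$. Lemma 1 for $\Phi_J$, followed by Jensen's inequality, gives

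$$g_t\ge f_t\cdot b_t+\frac1J\sum_ib_t(i)d(i)^2\ge f_t\cdot b_t+\frac{(d\cdot b_t)^2}J. \tag{7}$$

This proves the first claim, and the second for $r\le J$.

For $r>J$, consider $n+1$ items of scale $r$. One represents the base, with prior $1/2$, score $G$, cost $f_t\cdot b_t$ and hint $m_t\cdot b_t$. The others are the experts, with priors $\pi(i)/2$ and scores $L(r,i)$. Since $r\ge2J$, inequality (7) verifies the hypothesis of Lemma 1 for the base item.

The mixture prescribed by that lemma is $y_t^r$. By (3) and (5), the potential equals $G_s-Z_s(r)-r$ at times $s=t-1$ and $s=t$. Thus $g_t-z_t(r)\ge f_t\cdot y_t^r$.

Monotonicity and the translation property of $\Phi_J$ give $g_t\in[0,5/4]$. Each difference $G_t-L_t(r,i)$ therefore changes by at most $5/4$ per round, and so does (5). Finally, (5) is at least $-r\ln2$. ∎

**Proof: (Lemma 7)** We first show by induction that

$$G_t-\Phi_{J_t}(L_t)\le42\epsilon J_t. \tag{8}$$

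At $t=0$, evaluating the objective at $\theta=0$ bounds the left side by $8\epsilon$. Afterwards the left side changes only when step 6 raises $J$ to some $J'\ge2J$.

At such a time, let $\theta^*$ be the maximizer for $\Phi_J(L_t)$, and put $\vartheta=\min\{\theta^*,G_t+J\}$. If $\vartheta=\theta^*$, the old objective at $\vartheta$ equals $\Phi_J(L_t)$. Otherwise the weights at $\vartheta$ sum to at most one, so the old objective is at least $\vartheta-J=G_t$. In both cases it is at least $G_t-42\epsilon J$.

Each new scale $r$ satisfies $r\ge2J\ge16$ and $Z_{t-1}(r)<r$, so $Z_t(r)<r+2$. By (5), its items lower the objective at $\vartheta$ by at most

$$\epsilon r\,e^{J/r}\cdot2e^{Z_t(r)/r}\le2e^{13/8}\epsilon r.$$

The new scales sum to less than $2J'$, so the total decrease is at most $21\epsilon J'$. Since $42\epsilon J+21\epsilon J'\le42\epsilon J'$, this proves (8).

Now let $G'=G_t-42\epsilon J_t$. For every scale $r$,

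$$\sum_i\pi(i)\,e^{(G'-L_t(r,i))/r}\le1/\epsilon.$$

For $r\le J_t$, this holds because (8) gives $G'\le\theta(L_t)$, and the weights at $\theta(L_t)$ sum to one. For $r>J_t$, we have $Z_t(r)<r$, so the sum is below $2e$.

Jensen's inequality gives $\ln\sum_i\pi(i)e^{v_i}\ge u\cdot v-\mathrm{KL}(u\|\pi)$ for every vector $v$. Therefore

$$G'\le u\cdot F_t+\frac{2\,u\cdot V_t}r+r\Lambda(u).$$

Take the smallest scale $r\ge\sqrt{u\cdot V_t/\Lambda(u)}$. The last two terms then sum to at most $\phi_t(u)$. ∎

**Proof: (Lemma 8)** First consider one wager $(r,h)$, and write $U=U_{r,h}$. We have

$$\alpha_hr\ge1/\alpha_h\ge2,\qquad U+2\alpha_hr\le2^{1-h}r\le r. \tag{9}$$

Both $M_t(r)$ and $P_t$ are nondecreasing. Hence the rounds in which the wager is open, if any, form an interval that begins just after $Z(r)$ first reaches $U$. At that moment $Z(r)<U+2\le r$.

The wager earns $\alpha_h$ times the change in $Z(r)$ over this interval. Since $Z(r)\ge-r$, it loses at most $2\alpha_hr$. If it stays open until $Z(r)$ reaches $U+2\alpha_hr$, it earns at least $\alpha_h^2r$, and we say that it *wins*.

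Call a wager *small* at time $t$ if $2^{h+3}\alpha_hr\le P_t$. Call it *exposed* at time $t$ if it is not small and $M_t(r)\ge2^{-h}r$. Neither notion depends on the coins. If $(r,h)$ is exposed, then the pair $(r,h+1)$ counts in the definition of $P_t$, so

$$\alpha_{h+1}^2r\le P_t<2^{h+3}\alpha_hr.$$

For fixed $h$ and $t$, this confines $r$ to an interval whose endpoints have ratio $2^{3h+7}/\gamma$. Thus at most $N_h=3h+8+\log_2(1/\gamma)$ wagers with index $h$ are exposed at any one time. Our choice of $\gamma$ gives

$$\sigma:=\gamma\sum_{h\ge1}2^{-h}N_h=\gamma\big(14+\log_2(1/\gamma)\big)\le\delta/8.$$

A wager that is open in round $t$ is exposed at time $t-1$. Hence $\sum_rw_t(r)\le\sum_h\alpha_hN_h\le\sigma\le1$.

At time $T$, divide the wagers into three classes.

1. **Small wagers.** For fixed $h$, their scales sum to at most $2P_T/(2^{h+3}\alpha_h)$, so they lose at most $2^{-h-1}P_T$. Over all $h$ they lose at most $P_T/2$.

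2. **Exposed wagers with $U\le M_T(r)<U+2\alpha_hr$.** Let $\mathcal E$ be the event that this class is nonempty. Since $M_T(r)$ is not random, a given exposed wager belongs to the class with probability at most $2\alpha_hr/(2^{-h-1}r)=4\gamma2^{-h}$. Thus $\Pr(\mathcal E)\le4\sigma\le\delta/2$. Each member has $2^{-h}r\le M$, and so loses at most $2\gamma2^{-h}M$. The class loses at most $2\sigma M\le\delta M/4$ in total.

3. **All other wagers.** These were never small, so each one either never opened or has won. If $P_T>1$, the pair attaining $P_T=\alpha_h^2r$ is a wager that is not small, and by (9) it has won. Hence this class earns at least $P_T-1$.

Adding the three contributions proves the lemma. ∎

## 5 Analysis of the Staged MW algorithm

Here the debt includes the sampling noise. Settling a stage repays the debt of that stage and of all earlier ones.

**Proof: (Theorem 3)** We use the following lemma, proved below.

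**Lemma 9** *Consider $N$ items of scale $r$ with a uniform prior. Suppose their scores are nonrandom and satisfy the hypothesis of Lemma 1 throughout a fixed interval of rounds. In each round, draw an item independently from $p(L+m)$. With probability at least $1-\beta$, the total cost is at most the increase of the least score plus $r\ln N+2r\ln(1/\beta)$.*

Condition on the thresholds $U_k$. Time then splits into fixed *runs* on which $(k,o)$ is constant. Each stage has at most two runs, where a run starting at time $T$ may be empty. Lemma 9 applies to each run, because $r_j\le r_k$ for $j\le k$. So, except with probability $2\sum_k\beta_k$, every run in stage $k$ costs at most the increase of its least score plus $c_k-2$.

We next examine how the least score jumps between runs. Each $D_t(j)$ starts at zero and changes by at most $2$ per round.

Suppose the stage rises from $k'$ to $k$ at time $t$. For every $j>k'$ we have $D_t(j)<U_j+2\le H_j$, and hence $\bar Q_t(j)=\bar Q_t(j-1)$. The old least score is at most $\bar Q_t(k')=\bar Q_t(k-1)$. The new one is

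$$\min\{\bar Q_t(k-1),\ Q_t(k)+U_k\}\ge\bar Q_t(k-1)-2.$$

So the least score falls by at most $2$, which we charge to the new run.

When stage $k$ becomes settled, $D_t(k)\ge U_k+4c_k$. The least score is then $Q_t(k)+o$ both before and after the change of $o$, so it rises by $4c_k$.

Since $c_{j+1}\ge2c_j$, the charges for all runs up to stage $k$ sum to at most $2\sum_{j\le k}c_j\le4c_k$. Therefore, if $k_T=1$ or the final stage is settled, the total cost is at most $\bar Q_T(k_T)+c_1$. For $j>k_T$ we have $D_T(j)<U_j\le H_j$, so $\bar Q_T(j)=\bar Q_T(k_T)$. It follows that

$$\text{Regret}_T(i)\le c_1+\min_k\{2V_T(i)/r_k+H_k\}.$$

Take the least $k$ with $r_k\ge\sqrt{V_T(i)/\Lambda_i}$. Then $k\le\kappa_i$, so $H_k=O(r_k\Lambda_i)$, and the stated bound follows.

It remains to bound the probability that $k_T\ge2$ and this stage is unsettled. The law of $U_k$ has one atom, of mass $\beta_k$. Elsewhere its density is at most $\delta/(8c_k)$ times its distribution function. Hence, with $x=\bar D_T(k)$,

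$$\Pr(x-4c_k<U_k\le x)\le\beta_k+\frac\delta2\Pr(U_k\le x).$$

Multiply by the probability of the independent event that $U_j>\bar D_T(j)$ for all $j>k$. This gives

$$\Pr(k_T=k\text{ and stage }k\text{ is unsettled})\le\beta_k+\frac\delta2\Pr(k_T=k).$$

The total failure probability is thus at most $3\sum_k\beta_k+\delta/2\le\delta$. ∎

**Proof: (Lemma 9)** Consider one round, in which the scores move from $L$ to $L'$. Let $\mathbb E$ denote the average over an item drawn from $p(L+m)$. Put

$$v=(f-m)/r,\qquad\nu=\mathbb E(v+v^2),\qquad\zeta=\sum_ap_a(L)e^{-m_a/r},$$

so that $\mathbb Ee^{m/r}=1/\zeta$. By (3) and (4),

$$e^{-(\Phi(L')-\Phi(L))/r}\le\zeta\,\mathbb Ee^{-v-2v^2}\le\zeta(1-\nu).$$

By Cauchy–Schwarz and $e^v\le1+v+v^2$,

$$\big(\mathbb Ee^{f/(2r)}\big)^2\le\mathbb Ee^{m/r}\,\mathbb Ee^{v}\le(1+\nu)/\zeta.$$

Multiplying these bounds shows that $\mathbb E\exp\big((f-\Phi(L')+\Phi(L))/(2r)\big)\le1$.

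By independence and Markov's inequality, the total cost exceeds the increase of $\Phi$ by more than $2r\ln(1/\beta)$ with probability at most $\beta$. Finally, (3) gives $\min_aL_a\le\Phi(L)+r\le\min_aL_a+r\ln N$. ∎

## 6 Analysis of the lower bounds

**Proof: (Theorem 5)** Let $W_t=\sum_{s\le t}x_s(2)\xi_s$ and $S_t=\sum_{s\le t}\xi_s$. The algorithm meets its two bounds exactly when $W_T\ge\max\{-A,S_T-B\}$. In that case $W_T+A\ge(S_T-B)_+$.

(i) Take independent uniform signs. Then $\mathbb EW_T=0$, $\mathbb EW_T^2\le T$ and $\mathbb ES_T^2=T$. The failure event $\mathcal F$ has probability at most $\delta$. By Cauchy–Schwarz,

$$A=\mathbb E(W_T+A)\ge\mathbb E(S_T-B)_+-\mathbb E\big[(|S_T|+|W_T|)\mathbf 1_{\mathcal F}\big]\ge\mathbb E(S-B)_+-2\sqrt{\delta T}.$$

(ii) Given a sign sequence with sum $S$, let the adversary play it until $W_t<-A$, and play zeros afterwards. Then $W_T+A+1\ge0$ always. With probability at least $1-\delta$ the algorithm succeeds. In that case the sequence was never interrupted, and $W_T+A+1\ge(S-B)_+$. Now average over uniform signs, for which $\mathbb EW_T=0$.

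(iii) Put $\mu=1/(40a)$, so that $\mu^2T\ge40$, and suppose that $B<\mu T/4$. Take independent signs with mean $\mu$. Chebyshev's inequality gives $S_T\ge\mu T/2$ with probability at least $0.9$. The hypotheses imply $\delta<0.01$. So with probability at least $0.89$ we have $W_T\ge\mu T/4\ge40a$.

The vertex $x_t$ is chosen before $\xi_t$ is seen. Thus $W$ traces a simple random walk with drift $\mu$, taking at most one step per round. Extend this walk indefinitely by independent steps.

Let $\rho=(1-\mu)/(1+\mu)$, which lies in $[1-2\mu,e^{-2\mu}]$. By the gambler's ruin formula, the walk reaches $40a$ before $-2a$ with probability

$$\frac{1-\rho^{2a}}{1-\rho^{42a}}\le\frac{0.1}{1-e^{-2}}<0.12.$$

Once at $-2a$, it climbs to $-a$ within $\lfloor a^2/16\rfloor$ steps with probability less than $0.07$. This follows from Kolmogorov's inequality, since the drift over those steps is at most $a/640$.

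Hence, with probability at least $0.7$, we have $W_t<-a\le-A$ for at least $a^2/16$ values of $t\le T$.

On the other hand, $\Pr(W_t<-A)\le\delta$ for each fixed $t$, because the guarantee applies to the first $t$ signs followed by zeros. Summing over $t$ gives $\delta T\ge0.7a^2/16>a^2/25$. This contradicts $a\ge5\sqrt{\delta T}$. ∎

## 7 Conclusions and Future Work

On any fixed cost sequence, one untuned algorithm matches, with high probability and for all experts at once, the variation bound that oracle tuning gives for each expert separately. The cost is that $\log n$ becomes $\log(n/\delta)$, and this dependence on $\delta$ is optimal.

Two gaps remain for a learner that follows a single expert. Theorem 3 matches the lower bound in $\delta$ only up to logarithms, and it contains iterated logarithms of the variation. We do not know whether these are necessary. It would also be interesting to remove the factor $\ln\ln(e/\|u\|)$ from Corollary 4, and to find other settings where Lemma 8 can pay for adaptivity.
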